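# Backtracking for Hierarchical Reasoning Rewards: Optimal Query Complexity and an All-or-Nothing Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward evaluations are a main cost of post-training language models by reinforcement learning (RL). Nishikawa and Suzuki (2026) studied this cost for hierarchically nested rewards and showed that a Transformer actor–critic is nearly minimax optimal. Their upper bound loses logarithmic factors and a power of the number of prompts, and it omits a band of regularization strengths. We remove these three losses with an actor–critic that can retract its decisions. With a single Transformer critic and a constant multiple of the budget, it matches the minimax regret for every number of prompts and every regularization strength. This determines the query complexity up to constant factors. The complexity has a plateau: once the budget suffices to reach the last relevant level, a constant factor more reduces the regret by a power of the regularization strength. We also prove that this transition is sharp in probability.

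## 1 Introduction

In a long reasoning task, later difficulties become visible only after earlier ones are solved. Nishikawa and Suzuki (2026), henceforth NS, model this by a reward that is a sum of $\alpha$-Hölder components on nested cubes of $[0,1]^d$, the $i$-th of weight about $i^{-\gamma}$. A learner faces $M$ prompts, makes $n$ noisy reward queries, and outputs a policy, which is judged by its KL-regularized regret at strength $\rho\in[0,1]$. Throughout, we write

$$t=\frac nM,\qquad u=t\rho^{2+1/\gamma},\qquad p_0=\frac{\gamma-1}{2\gamma+1},\qquad p=\frac{2\alpha}{2\alpha+d}.$$

With $\zeta_M=2+d/(2\alpha)$ and $n\ge M^{\zeta_M}$, the main theorem of NS bounds the expected regret of a Transformer actor–critic by

$$\widetilde O\big((n/M^{\zeta_M})^{-p_0}\big)\ \text{ if }u\lesssim1,\qquad \widetilde O(\rho u^{-p})\ \text{ if }u\gtrsim M^{\zeta_M-1}\,\mathrm{polylog}(n,M,1/\rho).\tag{1}$$

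Their lower bounds are $t^{-p_0}$ for small $u$ and $\rho\min\{1,u^{-p}\}$ in general. They leave open the dependence on $M$ and the band between the two cases of (1).

The band matters even for one prompt. At its lower end the regret is of order $\rho^{1-1/\gamma}$, and at its upper end it is at most of order $\rho$. Wasting a logarithmic factor of the budget can therefore cost a polynomial factor in the regret.

The method of NS needs every critic to be accurate on every prompt at every iteration. We avoid this requirement by showing that a prefix can be tested for correctness from a constant number of its continuations. An actor that retracts rejected prefixes then tolerates a constant error probability at each iteration.

**Contributions.**

1. **An upper bound without losses.** Our algorithm has regret $O(t^{-p_0})$ when $u$ is below a constant and $O(\rho u^{-p})$ above it, for all $n,M,\rho$ (Theorem 1). It does not need the zero-mean assumption of NS. We also show that their algorithm attains (1) with $\zeta_M$ replaced by $1$ after a change of critic class (Proposition 2).
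2. **The query complexity up to constants.** Together with the lower bound of NS, this shows that regret $\varepsilon$ takes
$$\Theta\Big(M\,\min\{\varepsilon^{-1/(\gamma-1)},\rho^{-1/\gamma}\}^{2\gamma+1}\,\max\{1,\rho/\varepsilon\}^{1+d/(2\alpha)}\Big)$$
queries, uniformly in $M$, $\rho$ and small $\varepsilon$ (Theorem 4).
3. **An all-or-nothing transition.** A policy whose regret is a small multiple of $\rho^{1-1/\gamma}$ can be upgraded to regret $O(\rho)$, with arbitrarily small relative increases of the budget and of $\rho$ (Theorem 5).

**Related work.** The model, the lower bound and the basic geometric estimates are due to NS, as is the plan of exploring first and refining afterwards. Our backtracking walk is that of Feige et al. (1994) for noisy search. Related walks appear in Bayesian optimization (Salgia et al., 2021) and in decoding with imperfect verifiers (Rohatgi et al., 2025). Our addition is the local test that makes the walk applicable to these rewards. Exact interpolation by Transformers is known (Kim et al., 2023), including through uniform attention (Kajitsuka and Sato, 2024); we prove a version for the architecture of NS.

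Regularized regret has been bounded by squared prediction errors by Zhao et al. (2025) and Pedramfar and Ravanbakhsh (2026). Rates that are optimal up to logarithms are known for finitely many arms (Ji et al., 2026) and for finite Markov decision processes (Liu, 2026). For optimizing a general Hölder function, a logarithmic factor is unavoidable (Paquier et al., 2026), in contrast to the present problem.

## 2 Problem Setting

We recall the model of NS.

### 2.1 Hierarchically Nested Rewards

Responses are points of $\Omega=[0,1)^d$, and $\mu$ is the uniform distribution. Prefixes are half-open dyadic cubes, and a cube of *depth* $h$ has side $2^{-h}$.

Take functions $g_i$ on $[0,1]^d$, extended by zero to $\mathbb R^d$, maximizers $z_i^\star$ of them, and positive integers $\ell_i$. Put $L_i=\ell_1+\dots+\ell_i$ and $C_0=\Omega$. Let $\phi_i$ be the rescaling of $C_{i-1}$ onto $\Omega$, and let $C_i$ be the depth-$L_i$ cube containing $\phi_i^{-1}(z_i^\star)$. The reward is

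$$f=\sum_{i\ge1}c_ih_i,\qquad h_i=g_i\circ\phi_i,\qquad c_i=i^{-\gamma}/\zeta(\gamma),\qquad\gamma>1.$$

With $\beta=\min\{\alpha,1\}$, the assumptions are as follows.

- **(A1)** $0\le g_1\le1$, $|g_i|\le1$, and each $g_i$ is $\alpha$-Hölder on $\mathbb R^d$ with constant $\lambda$. That is, with $k=\lceil\alpha\rceil-1$, the sup norms of its derivatives of orders $1,\dots,k$ sum to at most $\lambda$, and those of order $k$ are $(\alpha-k)$-Hölder with constant $\lambda$ for the sup distance.
- **(A2)** $g_i(z_i^\star)\ge c_{\min}>0$.
- **(A3)** $\ell_\star\le\ell_i\le\bar\ell$ and $\chi:=3^\gamma2^{-\beta\ell_\star}\le\min\{1/2,c_{\min}/(8\lambda)\}$.
- **(A4)** $\int g_i\,d\mu=0$ for $i\ge2$.

Let $\theta=(d,\alpha,\lambda,c_{\min},\gamma,\ell_\star,\bar\ell)$. The class $\mathcal F_{M,\theta}$ consists of the families $f(\cdot;m)$, $m\in[M]$, of such rewards with common $(\ell_i)$.

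### 2.2 Regret and Learning Protocol

For a policy $P$ and a prompt $m$, let

$$J_\rho(P;m)=\mathbb E_{y\sim P(\cdot|m)}f(y;m)-\rho\,\mathrm{KL}(P(\cdot|m)\,\|\,\mu),\qquad \mathrm{Reg}_\rho(P;m)=\sup_{P'}J_\rho(P';m)-J_\rho(P;m).$$

We write $P_{W,\rho}\propto e^{W/\rho}\mu$ for the Gibbs policy of a score $W$. For $\rho>0$, the regret equals $\rho\,\mathrm{KL}(P\|P_{f,\rho})$.

In each round a fresh uniform prompt $X\in[M]$ arrives. The learner picks a prefix $D$ and observes $Q(X,D)+\xi$, where $Q(m,D)$ is the average of $f(\cdot;m)$ over $D$. Given the past and $(X,D)$, the noise $\xi$ is centered and $\sigma$-sub-Gaussian. The learner knows $\theta$ and $\sigma>0$.

The minimax regret $\mathfrak R(n,M,\rho)$ is the infimum, over algorithms with at most $n$ queries, of the expected prompt-averaged regret in the worst case over $\mathcal F_{M,\theta}$ and the noise. Unless indicated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $\theta$ and $\sigma$. We put

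$$K=\rho^{-1/\gamma},\qquad a_h=(h+1)^{-\gamma}.$$

## 3 A Backtracking Actor–Critic Attains the Minimax Rates

### 3.1 Transformer Critic

We use the architecture of NS. A pair $(m,D)$ is written as $T_{\rm in}$ tokens from a vocabulary of size $M+5$: the prompt, the bits of $D$, a stop token, padding, and a readout token. A learned embedding is added to the sinusoidal positional encoding. Each block applies single-head causal attention with a residual connection, followed by a position-wise ReLU network. The output is read at the last position and clipped to $[-1,1]$.

Let $\mathcal T_N$ be the class of all such Transformers with two blocks, embedding dimension $16$, and parameters bounded by $100(M+7)T_{\rm in}^2N^2$. Each ReLU network has one hidden layer, width at most $16+T_{\rm in}+3N$, and at most $9(T_{\rm in}+N)$ nonzero parameters.

To *fit the critic* to a batch is to take any least-squares minimizer $\widehat T$ over $\mathcal T_N$. Here $N$ is the number of pairs $(m,D)$ that the batch can query, and $T_{\rm in}$ is large enough to encode them. One critic serves all prompts.

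### 3.2 Algorithm

The constants $S,\tau,c_H,C_1,u_+$ below are fixed in Appendices A and B.

**The advantage test.** A critic *accepts* a cube $D$ of depth $h$ for prompt $m$ if

$$\max_{D'}\widehat T(m,D')-\operatorname*{mean}_{D'}\widehat T(m,D')\ \ge\ \tau a_h,\tag{2}$$

where $D'$ ranges over the subcubes of $D$ of depth $h+S$.

> **Algorithm 1: Transformer actor–critic with backtracking**
>
> 1. Set $H=\lfloor c_Ht^{1/(2\gamma+1)}\rfloor$ and $V(m)=\Omega$ for all $m$.
> 2. Repeat $2H$ times:
>    - **Actor:** keep the prefix $V(m)$ and complete it by the reference policy, that is, sample from $\mu(\cdot\mid V(m))$.
>    - **Collect:** for $\lfloor n/(4H)\rfloor$ rounds, query the sampled response at depth $\mathrm{depth}(V(X))+2S$.
>    - **Critic:** fit $\widehat T$ to this batch.
>    - **Update:** test the subcubes of $V(m)$ that are $S$ depths deeper, and replace $V(m)$ by the first accepted one. If there is none, shorten $V(m)$ by $S$ depths, unless $V(m)=\Omega$.
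> 3. For $j\ge0$, let $\widehat D_j(m)$ be the depth-$j$ cube containing the lower corner of $V(m)$.
> 4. If $u\le u_+$, return $\widehat P(\cdot|m)=\mu(\cdot\mid\widehat D_H(m))$.
> 5. Otherwise spend the remaining queries on the refinement step, with $J=\lceil2C_1(K+\log u)\rceil$ and $r=\lceil(\log_2u)/(2\alpha+d)\rceil$. Return $\widehat P=P_{W,\rho}$.

**The refinement step.** For each prompt, put $\widehat A_j=\widehat D_j\setminus\widehat D_{j+1}$ for $j<J$, and $\widehat A_J=\widehat D_J$. The actor is $\sum_{j\le J}\pi_j\,\mu(\cdot\mid\widehat A_j)$, where

$$\pi_j=\frac K{(K+j)(K+j+1)}\quad(j<J),\qquad \pi_J=\frac K{K+J}.$$

A response in $\widehat A_j$ is queried at depth $j+r+s_0$, with $s_0=\lceil\log_2\lceil\alpha\rceil\rceil$, and one critic is fitted to the batch.

Call the depth-$(j+r)$ cubes in $\widehat A_j$ *cells*. On each cell, take the polynomial of degree less than $2^{s_0}$ in each coordinate whose averages over the $2^{ds_0}$ queried subcubes equal the critic's values. The score $W$ is this piecewise polynomial, clipped to $[-1,1]$. For $\alpha\le1$, it is just the critic's output.

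### 3.3 Regret Upper Bound

**Theorem 1.** *There are constants $C_U,u_+\ge1$ with the following property. Let $n,M\ge1$ and $\rho\in[0,1]$, and let the reward of each prompt satisfy (A1)–(A3). Then Algorithm 1 makes at most $n$ queries, and for every prompt $m$,*

$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P;m)\le C_U\begin{cases}(n/M)^{-\frac{\gamma-1}{2\gamma+1}}&\text{if }u\le u_+,\\[1mm] \rho\,\big(n\rho^{2+1/\gamma}/M\big)^{-\frac{2\alpha}{2\alpha+d}}&\text{if }u>u_+.\end{cases}$$

The proof is in Appendix B. The theorem also holds if the learner sees only the noisy reward $f(Y;X)+\xi$ of a complete response $Y$. Our actors are uniform on each queried cube, so by Hoeffding's lemma this is an observation of $Q(X,D)$ with noise level $\sqrt{1+\sigma^2}$.

**Proof sketch.** First, $\mathcal T_N$ can fit any labels on the queried inputs. Least squares therefore decouples across them, and each prediction has a sub-Gaussian error with no loss in $M$.

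Second, a correct prefix of depth $h\ge S$ has a continuation that gains order $Sa_h$, while the reward varies by only $O(a_h)$ on a wrong prefix. For a large constant $S$, the test (2) thus errs with small constant probability after $O(MH^{2\gamma})$ queries. Backtracking corrects these errors, and depth $H$ is reached with probability $1-2^{-H}$ at cost $O(MH^{2\gamma+1})$.

Third, the regret of $P_{W,\rho}$ is at most $\frac\rho2\int\psi^2e^{2|\psi|}dP_{f,\rho}$, where $\psi=(W-f)/\rho$. The measure here is deterministic, so pointwise moment bounds suffice and no union bound over cells is needed.

The first step alone removes the extra power of $M$ from the algorithm of NS, keeping its Gibbs actors and its refinement step (Appendix C).

**Proposition 2.** *In the exploration iterations of Algorithm 1 of NS, fit the critic as in Section 3.1. Replace $M^{\zeta_M}$ by $M$ in the batch sizes, adjusting the constants and logarithmic exponents. Then for rewards in $\mathcal F_{M,\theta}$ and all $n\ge M$, the bound (1) holds with $\zeta_M$ replaced by $1$.*

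## 4 Minimax Query Complexity

We use the following lower bound, in which $\Lambda_{\alpha,d}$ is an explicit constant depending only on $\alpha$ and $d$.

**Theorem 3 (NS, Section 4).** *If $\lambda\ge\Lambda_{\alpha,d}$, there are constants $c_L>0$ and $u_-\in(0,1]$ such that, for $n\ge M\ge1$ and $\rho\in[0,1]$,*

$$\mathfrak R(n,M,\rho)\ge c_Lt^{-p_0}\ \text{ if }u\le u_-,\qquad \mathfrak R(n,M,\rho)\ge c_L\rho\min\{1,u^{-p}\}\ \text{ if }\rho>0.$$

Let $n^\star(\varepsilon)$ be the least $n$ with $\mathfrak R(n,M,\rho)\le\varepsilon$. The next result is proved in Appendix D.

**Theorem 4.** *If $\lambda\ge\Lambda_{\alpha,d}$, there are constants $C_\star\in\mathbb N$ and $\varepsilon_0>0$ such that the following hold for all $M\ge1$ and $\rho\in[0,1]$.*

*(i) For every $n\ge M$, Algorithm 1 with budget $C_\star n$ has expected regret at most $\mathfrak R(n,M,\rho)$.*

*(ii) For every $\varepsilon\in(0,\varepsilon_0]$,*

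$$n^\star(\varepsilon)\asymp M\cdot\begin{cases}\varepsilon^{-\frac{2\gamma+1}{\gamma-1}}&\text{if }\varepsilon\ge\rho^{1-1/\gamma},\\ \rho^{-(2+1/\gamma)}&\text{if }\rho\le\varepsilon<\rho^{1-1/\gamma},\\ \rho^{-(2+1/\gamma)}(\rho/\varepsilon)^{1+\frac d{2\alpha}}&\text{if }\varepsilon<\rho.\end{cases}$$

The table compares the regret bounds up to constants, with $\bar u=M^{1+d/(2\alpha)}\,\mathrm{polylog}$.

| Range | Lower bound | Upper bound of NS | Theorem 1 |
|---|---|---|---|
| $u\le u_-$ | $t^{-p_0}$ | $M^{(1+d/(2\alpha))p_0}\,t^{-p_0}\,\mathrm{polylog}$ | $t^{-p_0}$ |
| $u_+<u<\bar u$ | $\rho u^{-p}$ | none | $\rho u^{-p}$ |
| $u\ge\bar u$ | $\rho u^{-p}$ | $\rho u^{-p}\,\mathrm{polylog}$ | $\rho u^{-p}$ |

**Remark (the plateau).** In the middle case of (ii), the cost does not depend on $\varepsilon$. Finding the correct path to depth $K$ takes order $\rho^{-2}$ queries per level and prompt. The same number of queries estimates the reward on each of the relevant levels to accuracy $O(\rho)$.

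## 5 The Transition Is All-or-Nothing

Across the window $u_-\le u\le u_+$, the minimax regret falls from order $\rho^{1-1/\gamma}$ to order $\rho$. The following theorem, proved in Appendix E, shows that intermediate orders are unstable.

**Theorem 5.** *Assume (A1)–(A3). For every $\eta\in(0,1)$ there are $\varepsilon_\eta,C_\eta>0$ and a procedure with the following property. Given any policy $P$ and $\rho\in(0,1/2]$, it makes at most $\eta M\rho^{-(2+1/\gamma)}$ queries and outputs $\widehat P$ such that, for every prompt $m$,*

$$\mathrm{Reg}_\rho(P;m)\le\varepsilon_\eta\rho^{1-1/\gamma}\quad\Longrightarrow\quad\mathbb E\,\mathrm{Reg}_{(1+\eta)\rho}(\widehat P;m)\le C_\eta\rho.$$

Two applications of Markov's inequality give a dichotomy at each point of the window. Either $\mathfrak R(n,M,\rho)\ge\eta\varepsilon_\eta\rho^{1-1/\gamma}$, in which case the first bound of Theorem 1 is tight up to a factor depending on $\eta$. Or $(1+\eta/u_-)n$ queries give regret at most $C_\eta\rho/\eta$ at strength $(1+\eta)\rho$, with probability at least $1-2\eta$ on a random prompt.

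## 6 Conclusion

The query complexity of KL-regularized learning with hierarchically nested rewards is linear in the number of prompts and has no logarithmic factors. A shared least-squares Transformer critic attains it when the actor may backtrack.

**Limitations and future work.** Inside the constant-factor window we do not determine the expected minimax regret or the location of the transition; the dichotomy there holds only in probability. Our critics interpolate the empirical means of the queried prefixes, so the proof does not use their ability to generalize. For $\alpha>1$, smoothness is exploited by a fixed polynomial step. Like NS, we assume exact least-squares minimization and known $\theta$, and our constants are exponential in $d\bar\ell$.

## Appendix A: Common Preliminaries and Tools

We fix a prompt and drop it from the notation. Let $D_j^*$ be the depth-$j$ cube that contains $C_i$ for all large $i$, and let $y^\star$ be the common point of the closures of these cubes. The *shells* $A_j=D_j^*\setminus D_{j+1}^*$ partition $\Omega\setminus\{y^\star\}$. Put $G=f(y^\star)$, and note that $|f|\le1$.

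### A.1 Geometry and the Advantage Test

The first lemma adapts estimates from Appendix B.2 of NS. We include the proof, which does not use (A4).

**Lemma 6 (Shells).** *There are constants $0<\kappa\le1\le\Gamma$ and, for each reward, numbers $v_0\le v_1\le\cdots$ such that for all $j,s\ge0$:*

*(a) $\kappa(j+1)a_j\le G-f\le\Gamma(j+1)a_j$ on $A_j$. In particular, $G=\max f$.*

*(b) $|f-v_j|\le\Gamma a_j$ and $f\le v_{j+\bar\ell}$ on $A_j$.*

*(c) $\kappa\lfloor s/\bar\ell\rfloor a_{j+s}\le v_{j+s}-v_j\le\Gamma sa_j$.*

*(d) On a cube of depth $j+s$ inside $A_j$, the oscillation of $f$ is at most $\Gamma a_j2^{-\beta s}$, and $f$ is uniformly within $\Gamma a_j2^{-\alpha s}$ of a polynomial of degree less than $\lceil\alpha\rceil$.*

*Proof.* Let $I=i(j)=\min\{i:L_i>j\}$. Then $(j+1)/\bar\ell\le I\le j+1$, so $c_I\asymp a_j$ and $\sum_{i>I}c_i\asymp(j+1)a_j$. Since $A_j\subset C_{I-1}\setminus C_I$, we have $f=\sum_{i\le I}c_ih_i$ on $A_j$.

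By (A1), each $g_i$ is $\beta$-Hölder with constant $\lambda$. Since $y^\star$ lies in the closure of $C_i$, (A2) and (A3) give

$$h_i(y^\star)\ge\max g_i-\lambda2^{-\beta\ell_\star}\ge\tfrac78c_{\min}.\tag{3}$$

Define $v_j=\sum_{i\le i(j)}c_ih_i(y^\star)$. The difference $v_{j+s}-v_j$ has between $\lfloor s/\bar\ell\rfloor$ and $s$ terms, each lying between $\frac78c_{\min}c_{i(j+s)}$ and $c_{i(j)}$. This proves (c).

For $i\le I$, the map $\phi_i$ sends a cube of depth $j+s$ to a cube of side at most $2^{-s-(I-i)}$. Moreover,

$$\sum_{i\le I}c_i2^{-\beta(I-i)}\le c_I\sum_{l\ge0}(1+l)^\gamma2^{-\beta l}\lesssim a_j.$$

Applying the $\beta$-Hölder bound or Taylor's theorem to each $g_i$, and using $\alpha\ge\beta$, gives (d). The Hölder bound on the closure of $D_j^*$ gives $|f-v_j|\lesssim a_j$ on $A_j$. Adding $G-v_j\le\sum_{i>I}c_i$ gives the upper bound in (a).

Finally, use the first inequality of (3) for level $I$, and the Hölder bound on $C_{I-1}$ for the earlier levels. Since $(I+1)/i\le3^{I-i}$ for $i<I$, on $A_j$ we get

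$$f-v_j\le\lambda\Big(c_I2^{-\beta\ell_\star}+\sum_{i<I}c_i2^{-\beta\ell_\star(I-i)}\Big)\le\lambda c_{I+1}\Big(\chi+\frac\chi{1-\chi}\Big)\le\tfrac38c_{\min}c_{I+1}.$$

With (3), this yields $G-f\ge\frac12c_{\min}\sum_{i>I}c_i$. It also yields $f\le v_{j+\bar\ell}$, because $i(j+\bar\ell)\ge I+1$. ∎

**Lemma 7 (Advantage test).** *There are constants $S\in\mathbb N$ and $\tau>0$ with the following property. Let $D$ have depth $h\ge S$, and suppose that $|\widehat T-Q|\le a_h$ on its subcubes of depth $h+S$. Then (2) accepts $D$ if and only if $D=D_h^*$.*

*Proof.* The statistic in (2) is within $2a_h$ of $\Delta(D)=\max_{D'}Q(D')-Q(D)$. Set $\tau=3+\Gamma\sup_{s\ge0}(1+s)^\gamma2^{-\beta s}$.

If $D\ne D_h^*$, then $D\subset A_j$ for some $j<h$. Lemma 6(d) and $a_j\le(1+h-j)^\gamma a_h$ give $\Delta(D)\le(\tau-3)a_h$.

For the correct cube, Lemma 6(b,c) gives $|f-v_j|\le\Gamma(s+1)a_j$ on $A_{j+s}$. This shell has probability $(1-2^{-d})2^{-ds}$ under $\mu(\cdot\mid D_j^*)$. Averaging gives $|Q(D_j^*)-v_j|\le2\Gamma a_j$ for every $j$. As $h\ge S$ implies $a_{h+S}\ge2^{-\gamma}a_h$,

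$$\Delta(D_h^*)\ge Q(D_{h+S}^*)-Q(D_h^*)\ge\big(\kappa2^{-\gamma}\lfloor S/\bar\ell\rfloor-4\Gamma\big)a_h.$$

Choose $S$ so that this is at least $(\tau+3)a_h$. ∎

### A.2 Gibbs Policies

**Lemma 8.** *(a) With $U=\Gamma+2d$ and $\rho\in(0,1]$, the density of $P_{f,\rho}$ is at most $\exp(UK-(G-f)/\rho)$. In particular, $P_{f,\rho}(D_j^*)\le2^{-j}e^{UK}$.*

*(b) Let $P$ be a probability measure, $\psi$ a bounded function, and $P'\propto e^\psi P$. Then $\mathrm{KL}(P'\|P)\le\frac12\int\psi^2e^{2|\psi|}dP$.*

*Proof.* (a) On $D^*_{\lceil K\rceil}$, Lemma 6(a) gives $G-f\le\Gamma K^{1-\gamma}=\Gamma\rho K$. This cube has volume at least $e^{-2dK}$, so $\int e^{f/\rho}d\mu\ge e^{G/\rho-UK}$.

(b) Let $z=\mathbb E_Pe^\psi$. We have $z\log z\ge z-1$ and $xe^x-e^x+1=\int_0^xse^s\,ds\le\frac12x^2e^{|x|}$. Hence

$$z\,\mathrm{KL}(P'\|P)=\mathbb E_P[\psi e^\psi]-z\log z\le\tfrac12\mathbb E_P[\psi^2e^{|\psi|}].$$

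Jensen's inequality gives $1/z\le\mathbb E_Pe^{|\psi|}$. Both $\psi^2e^{|\psi|}$ and $e^{|\psi|}$ increase with $|\psi|$. By Chebyshev's association inequality, the product of their means is at most the mean of their product. ∎

### A.3 Prompt-Wise Accuracy of the Shared Critic

**Lemma 9 (Interpolation).** *Any labels in $[-1,1]$ on at most $N$ distinct inputs are fitted exactly by some member of $\mathcal T_N$.*

*Proof.* Write $T=T_{\rm in}$ and number the tokens $1,\dots,M+5$, so that an input is a vector $\iota\in\mathbb Z^T$. For $w$ uniform on $\{1,\dots,N^2\}^T$, two distinct inputs have equal values of $\langle w,\iota\rangle$ with probability at most $N^{-2}$. We may therefore fix $w$ so that these integers are distinct on the given inputs.

In dimension $16$, four coordinates of the positional encoding are

$$\varphi(s)=\big(\sin s,\ \cos s,\ \sin(s/\sqrt{10}),\ \cos(s/\sqrt{10})\big).$$

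We have $\langle\varphi(s),\varphi(s)\rangle=2$. The position separation lemma of NS (Appendix B.4) states that $\langle\varphi(s),\varphi(s')\rangle\le2-1/(40T^2)$ for distinct $s,s'\in[T]$.

Embed the token number in a fifth coordinate. At position $s$ this coordinate equals $x=\iota_s+q_s$, where $q_s\in[-1,1]$ is the positional entry. Let the first attention layer have value matrix zero. Give the first ReLU network, for each $s'\in[T]$, the hidden unit

$$\Big(x-q_{s'}-40T^2(M+7)\big(2-\langle\varphi(s'),\varphi(s)\rangle\big)\Big)_+=\iota_s\mathbf 1\{s'=s\}.$$

With output weights $Tw_{s'}$, the network writes $Tw_s\iota_s$ in one coordinate and zero in the others.

Let the second attention layer have zero logits and copy that coordinate to an unused one. The last position then holds $x'=\langle w,\iota\rangle$. The function $\mathrm{hat}(x)=(x+1)_+-2x_++(x-1)_+$ is the indicator of $0$ on the integers. The second network outputs $\sum_l z_l\,\mathrm{hat}(x'-\langle w,\iota^{(l)}\rangle)$, where $z_l$ is the label of input $\iota^{(l)}$.

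The two networks have $T$ and at most $3N$ hidden units, and at most $7T$ and $9N$ nonzero parameters. All parameters obey the stated bound. ∎

**Lemma 10 (Critic error).** *Suppose that, given the history, a batch has $b$ i.i.d. inputs with a law $\Pi$ supported on at most $N$ pairs. Put $\varsigma^2=32+4\sigma^2$. For every $(m,D)$ in the support and every $x>0$, conditionally on the history,*

$$\Pr\big(|\widehat T(m,D)-Q(m,D)|>x\big)\le3\exp\big(-b\,\Pi(m,D)\,x^2/\varsigma^2\big).$$

*Proof.* Up to an additive constant, the loss of a critic $F$ is $\sum N_{m,D}(F(m,D)-\bar Z_{m,D})^2$, where $N_{m,D}$ and $\bar Z_{m,D}$ are the counts and empirical means of the observed inputs. By Lemma 9, all terms can be minimized over $[-1,1]$ at once. So a minimizer exists, and every minimizer equals the clipped empirical mean on each observed input. Clipping does not increase the error.

Let $\bar N=b\Pi(m,D)$. The count is binomial, so $\Pr(N_{m,D}<\bar N/2)\le e^{-\bar N/8}$. Let $\Sigma$ be the sum of the noises at this input. The exponential supermartingale gives

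$$\mathbb E\exp\big(\pm x\Sigma/\sigma^2-x^2N_{m,D}/(2\sigma^2)\big)\le1.$$

Hence the event $\{|\Sigma|\ge xN_{m,D},\ N_{m,D}\ge\bar N/2\}$ has probability at most $2e^{-\bar Nx^2/(4\sigma^2)}$. Adding the two bounds proves the claim for $x<2$. For $x\ge2$ the probability is zero. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Exploration Phase

We allow a general starting prefix, for use in Appendix E.

**Lemma 11 (Backtracking).** *There is a constant $C_b\ge1$ with the following property. Start step 2 of Algorithm 1 at $V=D^*_{h_0}$, where $S$ divides $h_0$. Run $2H$ iterations with batches of size at least $C_bM(h_0+2HS+1)^{2\gamma}$. Then the final prefix lies in $D^*_{h_0+H}$ with probability at least $1-2^{-H}$.*

*Proof.* In one iteration, each of the $2^{2dS}$ possible queries for our prompt has probability $2^{-2dS}/M$. The tested cubes have depth between $S$ and $h_0+2HS$. By Lemmas 7 and 10, the conditional probability that some test errs is at most $3\cdot2^{2dS}\exp(-C_b2^{-2dS}/\varsigma^2)$. Choose $C_b$ so that this is at most $2^{-6}$. A union bound over sets of iterations shows that more than $H/2$ iterations err with probability at most $2^{2H}(2^{-6})^{H/2}=2^{-H}$.

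Let $c(V)$ be the largest multiple of $S$ with $V\subset D^*_{c(V)}$, and put $\Phi=2c(V)-\mathrm{depth}(V)\le c(V)$. An iteration without error either extends a correct prefix correctly or shortens a wrong one. In both cases $\Phi$ rises by $S$. Any iteration lowers $\Phi$ by at most $S$. With at most $H/2$ errors, the final prefix thus has $c(V)\ge\Phi\ge h_0+HS$. ∎

Define $c_H$ by $c_H^{-(2\gamma+1)}=8C_b(3S)^{2\gamma}$. If $H\ge1$, then $\lfloor n/(4H)\rfloor\ge C_bM(3SH)^{2\gamma}$, so Lemma 11 applies with $h_0=0$. Exploration uses at most $n/2$ queries, and

$$\Pr(\widehat D_H\ne D_H^*)\le2^{-H}.\tag{4}$$

This also holds trivially for $H=0$.

### B.2 The Case $u\le u_+$

The optimal value is at most $G$, and $\mathrm{KL}(\widehat P\|\mu)=dH\log2$. By Lemma 6(a) and (4),

$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\le\Gamma(H+1)^{1-\gamma}+2\cdot2^{-H}+\rho dH.$$

The first two terms are $O(t^{-p_0})$, since $H+1\ge c_Ht^{1/(2\gamma+1)}$. So is the third, since $\rho H\le c_Hu^{\gamma/(2\gamma+1)}t^{-p_0}$. ∎

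### B.3 The Refinement Step

We first check that the score is well defined. A univariate polynomial of degree less than $2^{s_0}$ with zero mean on $2^{s_0}$ disjoint intervals has $2^{s_0}$ roots, so it vanishes. Taking tensor products, any values $z$ on the subcubes of a cell are the averages of a unique polynomial $\mathcal Iz$ of the stated form. By scaling, $\|\mathcal Iz\|_\infty\le C_{\mathcal I}\|z\|_\infty$ with one constant for all cells.

The map $\mathcal I$ recovers each polynomial $g$ of degree less than $\lceil\alpha\rceil$ from its averages. On any cell, for any such $g$, we therefore have

$$|W-f|\le(1+C_{\mathcal I})\sup_{\rm cell}|f-g|+C_{\mathcal I}\max_{D'}|\widehat T(D')-Q(D')|,\tag{5}$$

where $D'$ runs over the $2^{ds_0}$ subcubes.

**Lemma 12 (Refinement error).** *There are constants $r_0\in\mathbb N$ and $C_1\ge1$ with the following property. Run the refinement step with $\rho\in(0,1]$, $J\ge1$, $r\ge r_0$ and $b$ queries, given a history with $\widehat D_J=D_J^*$. Put $\psi=(W-f)/\rho$ and $\omega^2=MK2^{dr}/(b\rho^2)$, and suppose that $\omega(1+J/K)\le R$. Then, with $C_R$ depending also on $R$,*

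$$\mathbb E\int_{\Omega\setminus D_J^*}\psi^2e^{2|\psi|}dP_{f,\rho}\le C_R\,(2^{-2\alpha r}+\omega^2).\tag{6}$$

*If moreover $J\ge K$, then*

$$\mathbb E\int_{D_J^*}\psi^2e^{2|\psi|}dP_{f,\rho}\le C_R\,2^{-J}e^{C_1K}.\tag{7}$$

*Proof.* We bound the moments at each point and then sum over shells.

*Pointwise moments.* Fix $y\in\widehat A_j$, and put $\omega_j=\omega(1+j/K)\le R$ and $C_2=(1+C_{\mathcal I})\Gamma$. By (5), $|\psi(y)|\le B_j+\Xi$, where $\Xi$ is the last term of (5) divided by $\rho$. For $j<J$, Lemma 6(d) allows $B_j=C_22^{-\alpha r}a_j/\rho$. For $j=J\ge K$, Lemma 6(a) with $g=G$ allows $B_J=C_2K$.

Since $\pi_j\ge K/(2(K+j)^2)$, each queried cube $D'\subset\widehat A_j$ satisfies

$$b\,\Pi(m,D')\ge b\pi_j2^{-d(r+s_0)}/M\gtrsim(\rho\omega_j)^{-2}.$$

Lemma 10 now gives $\Pr(\Xi>x\omega_j)\le Ce^{-cx^2}$ for all $x>0$. Thus $\mathbb Ee^{2\Xi}\le C_R$ and $\mathbb E\,\Xi^2e^{2\Xi}\le C_R\omega_j^2$, and so

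$$\mathbb E\big[\psi(y)^2e^{2|\psi(y)|}\big]\le C_R(B_j^2+\omega_j^2)e^{2B_j}.\tag{8}$$

*Shallow shells.* Let $x_j=(j+1)a_j/\rho=K(K/(j+1))^{\gamma-1}$. Lemmas 6(a) and 8(a) give $P_{f,\rho}(A_j)\le2^{-j}e^{UK-\kappa x_j}$. Choose $r_0$ with $8C_22^{-\alpha r_0}\le\kappa$, so that $2B_j\le\kappa x_j/4$ for $j<J$.

Consider $j<J$ with $\kappa x_j\ge4UK$. Then $j+1\le K$, so $\omega_j\le2\omega$. By (8), this shell contributes at most

$$C_R2^{-j}(2^{-2\alpha r}x_j^2+\omega^2)e^{-\kappa x_j/2}\le C_R'2^{-j}(2^{-2\alpha r}+\omega^2).$$

These terms sum to a bound of the form (6).

*Other shells.* If $j<J$ and $\kappa x_j<4UK$, then $j+1\gtrsim K$. Hence $a_j\lesssim\rho$ and $B_j\lesssim2^{-\alpha r}\le1$. These shells contribute at most

$$C_R\Big(2^{-2\alpha r}+\omega^2\sum_jP_{f,\rho}(A_j)(1+j/K)^2\Big).$$

For $j\ge3UK$, Lemma 8(a) gives $P_{f,\rho}(A_j)\le2^{-j/2}$. The sum is therefore at most $(1+3U)^2+\sum_j2^{-j/2}(1+j)^2\lesssim1$. This proves (6).

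*The cube $D_J^*$.* Combine (8), Lemma 8(a) and $1+B_J^2\le e^{B_J}$. This gives (7) with $C_1=U+3C_2$. ∎

### B.4 The Case $u>u_+$

We have $H\ge c_HKu^{1/(2\gamma+1)}-1$ and $J\le2C_1K(1+\log u)+1$, with $K\ge1$. Choose $u_+\ge1$ so large that $u>u_+$ implies $J\le H$ and $r\ge r_0$.

The refinement step has $b\ge n/2$ queries. Since $t\rho^2=uK$, the choice of $r$ gives $2^{-2\alpha r}\le u^{-p}$ and $\omega^2\le2^{d+1}u^{-p}$. Hence $\omega(1+J/K)\lesssim u^{-p/2}(1+\log u)\lesssim1$. The choice of $J$ gives $J\ge K$ and $2^{-J}e^{C_1K}\le1/u$.

On any history with $\widehat D_H=D_H^*$, Lemmas 8(b) and 12 thus bound the conditional expected regret by $C\rho u^{-p}$. On the other histories the regret is at most $2\|W-f\|_\infty\le4$, because $P_{W,\rho}$ is optimal for the reward $W$. By (4), those histories contribute at most

$$4\cdot2^{-H}\lesssim(H+1)^{-(2\gamma+1)}\lesssim1/t=\rho^{2+1/\gamma}/u\le\rho u^{-p}.\qquad∎$$

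## Appendix C: Proof of Proposition 2

In exploration iteration $h$, NS stop a response at the first prefix of depth at most $h$ whose actor mass is below a constant $\kappa_0$. If there is none, they make a *fine query* at depth $h+\ell_{\rm look}$. Let $\mathcal E_h$ be the event that each earlier critic $h'<h$ is within $\varepsilon_{h'}$ of $Q$ on all of its fine queries. Their tolerances satisfy $\varepsilon_h\ge a_{h+\ell_{\rm look}}/\mathrm{polylog}$, and their failure budgets $\delta_h$ are inverse polynomial in $n$ and $1/\rho$ (in $n$ alone when the regularization is small).

We use two facts from their proof.

- On $\mathcal E_h$, each fine query of iteration $h$ has actor probability at least $p_S\ge1/\mathrm{polylog}$ (their Appendix C.2).
- Their regret bounds (Appendices C.3–C.4 and D.3–D.4) depend on the exploration critics and batches only through $\Pr(\mathcal E_H^c)\le\sum_{h<H}\delta_h$ and the total cost $\sum_{h<H}b_h$.

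At most $1/\kappa_0$ cubes of each depth have mass at least $\kappa_0$. Iteration $h$ can therefore query at most $N_h=M(2^dh+2^{d\ell_{\rm look}})/\kappa_0$ pairs. By Lemma 10 and a union bound, $\Pr(\mathcal E_{h+1}^c\mid\mathcal E_h)\le\delta_h$ whenever

$$b_h\ge\varsigma^2Mp_S^{-1}\varepsilon_h^{-2}\log(3N_h/\delta_h).$$

This holds for $b_h=Ma_{h+\ell_{\rm look}}^{-2}\,\mathrm{polylog}$, which is their schedule with $M$ in place of $M^{\zeta_M}$. The total cost is between $cMH^{2\gamma+1}$ and $MH^{2\gamma+1}\,\mathrm{polylog}$. Their Appendices C.4 and D.4 then give (1) with $\zeta_M$ replaced by $1$. ∎

## Appendix D: Proof of Theorem 4

For $\rho>0$ we have $t^{-p_0}=\rho Ku^{-p_0}$. Let $q=\min\{p,p_0\}$. We first note:

$$\text{if }u\le1\text{ and }a\ge1,\text{ the bound of Theorem 1 at budget }an\text{ is at most }C_Ua^{-q}t^{-p_0}.\tag{9}$$

This is clear if $au\le u_+$. Otherwise $au\ge1$, and $\rho(au)^{-p}\le\rho(au)^{-q}\le a^{-q}\rho Ku^{-p_0}$.

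*Part (i).* If $u\le u_-$, compare (9) with the first bound of Theorem 3. If $u>u_-$, take $a\ge u_+/u_-$. The upper bound at budget $an$ is then $C_Ua^{-p}\rho u^{-p}$, while $\mathfrak R(n,M,\rho)\ge c_Lu_-^p\rho u^{-p}$. In both cases a large constant $a=C_\star$ suffices.

*Part (ii).* Write the claimed rate as $Mt_\varepsilon$, and put $u_\varepsilon=t_\varepsilon\rho^{2+1/\gamma}$. There are two cases.

- Case 1: $\varepsilon\ge\rho^{1-1/\gamma}$. Then $t_\varepsilon^{-p_0}=\varepsilon$ and $u_\varepsilon\le1$.
- Case 2: $\varepsilon<\rho^{1-1/\gamma}$. Then $u_\varepsilon=\max\{1,\rho/\varepsilon\}^{1/p}$.

In both cases $t_\varepsilon\ge1/\varepsilon$.

For the upper bound, take $t=at_\varepsilon$ with $a>u_+$. In Case 1 the regret is at most $C_Ua^{-q}\varepsilon$ by (9). In Case 2 it is at most $C_Ua^{-p}\min\{\rho,\varepsilon\}$. Both are at most $\varepsilon$ once $a$ exceeds a constant.

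For the lower bound, choose $c'\le u_-$ with $c_L(c')^{-p_0}>1$, and then $c<c'$ with $c_L(c'/c)^p>1$. Let $1\le t\le ct_\varepsilon$. Theorem 3 gives $\mathfrak R(n,M,\rho)>\varepsilon$ as follows.

- In Case 1, $u\le c$, so $\mathfrak R\ge c_Lc^{-p_0}\varepsilon$.
- In Case 2 with $u\le c'$, we have $\mathfrak R\ge c_L(c')^{-p_0}\rho^{1-1/\gamma}$.
- In Case 2 with $u>c'$, necessarily $u_\varepsilon>1$, so $u\le c(\rho/\varepsilon)^{1/p}$. Hence $\mathfrak R\ge c_L\rho(c'/u)^p\ge c_L(c'/c)^p\varepsilon$.

With $\varepsilon_0=c$, this range of $t$ includes $t=1$. Since $\mathfrak R$ is nonincreasing in $n$, we conclude that $n^\star(\varepsilon)>cMt_\varepsilon$. ∎

## Appendix E: Proof of Theorem 5

We show that $P$ already knows most of the relevant path, extend that path by a short walk, and then refine.

Put $\rho'=(1+\eta)\rho$. Let $\delta\in(0,1)$ be a small number depending on $\eta$, and set $w=S\lceil\delta K\rceil$. We may assume that $K$ exceeds any fixed constant depending on $\eta$ and $\delta$. Otherwise we return $\mu$, whose regret is at most $2\le C_\eta\rho$.

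Fix a prompt that satisfies the hypothesis, and define

$$j_1=\min\{j:P_{f,\rho'}(D_j^*)\le\tfrac12\},\qquad j_0=\max\{0,j_1-w\}.$$

By Lemma 8(a), $1\le j_1\le4UK$.

*Step 1: $P(D^*_{j_0})>1/2$.* This is trivial if $j_0=0$. Otherwise let $E=\Omega\setminus D^*_{j_0}$. By Lemma 6(b), $f\le v_{j_0-1+\bar\ell}$ on $E$, and $f\ge v_{j_1-1}-\Gamma a_{j_1-1}$ on $D^*_{j_1-1}$. Since $a_{j_1-1}\ge(4U)^{-\gamma}\rho$, Lemma 6(c) shows that these two bounds differ by at least

$$\big(\kappa\lfloor w/\bar\ell-1\rfloor-\Gamma\big)a_{j_1-1}\gtrsim\delta K\rho.$$

The density $dP_{f,\rho}/dP_{f,\rho'}$ is proportional to $e^{\eta f/\rho'}$, and $P_{f,\rho'}(D^*_{j_1-1})>1/2$. So for a constant $c>0$,

$$P_{f,\rho}(E)\le\frac{P_{f,\rho}(E)}{P_{f,\rho}(D^*_{j_1-1})}\le2e^{-c\eta\delta K}.$$

The hypothesis says that $\mathrm{KL}(P\|P_{f,\rho})\le\varepsilon_\eta K$. By data processing, this divergence is at least $P(E)\log(1/P_{f,\rho}(E))-\log2$. Taking $\varepsilon_\eta=c\eta\delta/4$ gives $P(E)<1/2$ for large $K$.

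*Step 2: finding a correct prefix.* Consider the positive multiples $h\le4UK$ of $w$. There are at most $4U/\delta$ of them. For each $h$ and each prompt, at most one depth-$h$ cube has $P$-mass above $1/2$.

For each $h$, collect one batch of $\lfloor\eta\delta MK^{2\gamma+1}/(12U)\rfloor$ queries, uniformly over the depth-$(h+S)$ subcubes of that cube. Prompts without such a cube query $\Omega$. Fit the critic and apply the test (2). Since $a_h\gtrsim K^{-\gamma}$, Lemmas 7 and 10 show that all tests for our prompt are correct except with probability $C_\eta e^{-c_\eta K}$, for some $c_\eta>0$.

Let $V$ be the deepest accepted cube, or $\Omega$ if there is none, and let $h_0$ be its depth. If the tests are correct, then $V=D^*_{h_0}$, and Step 1 gives $h_0\ge j_0-w\ge j_1-2w$.

*Step 3: a short walk.* Run $4w$ backtracking iterations from $V$, with batches of size $\lceil C_bM(4UK+4wS+1)^{2\gamma}\rceil$. The cost is at most $C(\delta K+1)MK^{2\gamma}$, where $C$ does not depend on $\delta$. We fix $\delta$ so that this is at most $\eta MK^{2\gamma+1}/3$ for large $K$.

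Put $J=h_0+2w\lesssim K$, which may vary with the prompt, and define $\widehat D_j$ as in Algorithm 1. By Step 2 and Lemma 11, we have $\widehat D_J=D_J^*$ and $J\ge j_1$, except with probability $C_\eta e^{-c_\eta K}$.

*Step 4: refinement.* Run the refinement step at strength $\rho'$, with $r=r_0$ and $b=\lfloor\eta MK^{2\gamma+1}/3\rfloor$. Return $\widehat P=P_{W,\rho'}(\cdot\mid O)$, where $O=\Omega\setminus\widehat D_J$. Steps 2–4 use at most $\eta MK^{2\gamma+1}$ queries in total, as required.

Suppose that Step 3 succeeded. Then $P_{f,\rho'}(O)\ge1/2$. With $\psi=(W-f)/\rho'$, Lemma 8(b) applied to $P_{f,\rho'}(\cdot\mid O)$ gives

$$\mathrm{KL}(\widehat P\|P_{f,\rho'})=\mathrm{KL}\big(\widehat P\,\|\,P_{f,\rho'}(\cdot\mid O)\big)+\log\frac1{P_{f,\rho'}(O)}\le\int_O\psi^2e^{2|\psi|}dP_{f,\rho'}+\log2.$$

Here $\omega^2\lesssim1/\eta$ and $J\lesssim K\asymp(\rho')^{-1/\gamma}$. By (6), the right side has expectation at most $C_\eta$, so the conditional expected regret is at most $C_\eta\rho'$.

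On every history, $\mu(O)\ge1/2$, so $\widehat P$ has density at most $2e^{2/\rho'}$ and regret at most $5$. Failures therefore contribute at most $5C_\eta e^{-c_\eta K}\le C'_\eta K^{-\gamma}=C'_\eta\rho$. ∎
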